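# Compressed Process Tomography from Few Observables: Error Bounds, Lower Bounds, and a Trade-off Between Settings and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flammia, Gross, Liu and Eisert proposed to learn an $n$-qubit process of Kraus rank $r$ by preparing Pauli eigenstates and measuring one two-outcome Pauli observable on each output. Their scheme uses $O(rd^2\log d)$ settings, where $d=2^n$, and they left its sample complexity open. We study how many distinct output observables such an experiment needs, and how this number affects the sample complexity.

First, we allow stabilizer inputs. We show that $O((r/\epsilon)\log d)$ randomly chosen observables and $O(r^2d^3/\epsilon^2)$ samples suffice to learn any given process of Kraus rank $r$ to Choi infidelity $\epsilon$, by semidefinite programming. For $r\ge4$, small $\epsilon$, $r/\epsilon\le d$ and large $n$, both numbers are optimal up to constants. The first is optimal among protocols that list their observables in advance, and the second among all adaptive protocols of this type.

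Second, we keep the original inputs, which are products of single-qubit Pauli eigenstates. Now using fewer observables costs exponentially more samples. For $r/\epsilon=d^{o(1)}$ and small $\epsilon$, we find the whole trade-off curve up to factors $d^{o(1)}$. It runs from about $9.118^n$ samples with subexponentially many observables to $8^n$ samples with about $1.155^n$ observables.

## I. Introduction

A tomography experiment has two costs: the number of different measurements that must be implemented, and the number of times the experiment is run. Compressed sensing reduces both when the unknown object has low rank [1, 2]. Flammia, Gross, Liu and Eisert [1] showed that a rank-$r$ state can be learned from $m=rd\,\mathrm{polylog}\,d$ Pauli observables and about $t=r^2d^2$ copies. They also found that, above this value of $m$, the error depends essentially on $t$ alone.

The same paper extends the method to a process $\mathcal E$ of Kraus rank $r$. One prepares a product of Pauli eigenstates, applies $\mathcal E$, and records the sign of one Pauli observable. This simulates Pauli measurements on the Choi state, so $O(rd^2\log d)$ settings suffice. These settings involve nearly all of the $d^2$ output observables. The sample complexity was left open. Applying the bound for states to the Choi state gives $O(r^2d^4\log d)$ at constant error.

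Here we ask how far this scheme can be improved, and whether the two costs remain independent for processes. Throughout, $m$ counts the distinct Pauli observables measured on the output. The number of uses of the process is $t$, and each use yields one bit. The error $\epsilon$ is one minus the root fidelity of the Choi states.

*Few observables suffice.* We give a randomized list of $m=O((r/\epsilon)\log d)$ observables, together with an estimator that has no tuning parameters. With stabilizer inputs it needs $t=O(r^2d^3/\epsilon^2)$ samples (Theorems 2 and 3). At fixed rank and accuracy, a process thus needs only $O(n)$ observables, although a pure state needs exponentially many. The saving comes from trace preservation, which the reduction to states does not use. The number of input states remains exponential. The guarantee holds for each fixed process. A single list that works for all processes, in trace distance, exists with $O((r/\epsilon)^2\log d)$ observables.

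*Lower bounds.* For $r\ge2$, $\epsilon\le1/16$ and $r/\epsilon\le d$, a list chosen in advance must contain $\Omega((r/\epsilon)\log d)$ observables, however many samples are taken. Adaptivity can save at most the logarithm (Theorem 4). For $4\le r\le d^2/4$, $\epsilon\le1/32$ and large $n$, one needs $\Omega(r^2d^3/\epsilon^2)$ samples, even with all Pauli observables and arbitrary adaptive inputs (Theorem 5). Where these ranges overlap, one protocol minimizes both costs at once.

*A trade-off for product inputs.* With the inputs of Ref. [1], the two costs are no longer independent. Let $h$ be the binary entropy, and suppose that $\epsilon\le1/16$ and $r/\epsilon=d^{o(1)}$. Up to factors $d^{o(1)}$, the optimal pairs are

$$m=d^{\,2-h(\alpha)-\alpha\log_23},\qquad t=d^{\,4-h(\alpha)},\qquad \tfrac12\le\alpha\le\tfrac34 .$$

A nonadaptive experiment with a least-squares fit attains this curve, and no adaptive protocol beats it (Theorem 6). Some points on the curve, rounded, are as follows.

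| $\alpha$ | $3/4$ | $2/3$ | $3/5$ | $1/2$ |
|---|---|---|---|---|
| observables $m$ | $2^{o(n)}$ | $1.018^n$ | $1.056^n$ | $1.155^n$ |
| samples $t$ | $9.118^n$ | $8.466^n$ | $8.163^n$ | $8^n$ |

For comparison, the reduction to states uses about $4^n$ observables and $16^n$ samples.

### A. Related Work

Gutoski and Johnston [3] showed that $O(rd^2)$ interactive observables determine a channel of Kraus rank $r$. Kliesch, Kueng, Eisert and Gross [4] proved stable recovery from $O(rd^2\log d)$ pairs of inputs and observables, drawn from 4-designs. They also pointed out that the reduction in Ref. [1] coarse-grains the data. These works count expectation values, and Ref. [4] draws a new observable for each one. For a unitary, it is elementary that the Heisenberg images of $2n$ generating Paulis determine the channel. We know of no earlier bound of this kind for general channels of low Kraus rank, and no earlier determination of the trade-off with $t$.

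Measurements with many outcomes need fewer samples. Projected least squares uses $O(r^2d^2\log d/\epsilon^2)$ samples with mutually unbiased bases [5]. See also Ref. [6] for general incoherent protocols and Ref. [7] for coherent ones. Our lower bounds concern the one-bit model of Ref. [1]. For states, lower bounds with few outcomes are given in Refs. [1, 8].

Several of our ingredients have precedents.

- Aliasing by Pauli subgroups has been used to learn sparse Pauli channels [9], and our one-sided error bound is a matrix analogue of the count-min sketch [10]. Small-bias sets come from Ref. [11] and were applied to Pauli twirls in Ref. [12].
- Positivity can replace trace-norm minimization, as shown in Refs. [4, 13].
- Lemma 7 is modelled on the population recovery estimator of Flammia and O'Donnell [14].
- Acharya, Dharmavarapu, Liu and Yu [15] used high-weight Pauli coefficients to prove an $\Omega(9.118^n)$ bound for tomography of general states in Pauli bases. The same number appears at one end of our curve, for a similar reason.
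- Bounding mutual information by Fisher information through a log-Sobolev inequality follows Ref. [16].

### B. Notation and Outline

We identify the set $\mathcal P$ of $d^2$ Pauli operators with $\mathbb F_2^{2n}$, so that $0$ is the identity. We write $\chi(P,Q)=\pm1$ for the commutation sign, $V^\perp$ for the Paulis commuting with a subgroup $V$, and $|Q|$ for the number of non-identity factors of $Q$. For $w:\mathcal P\to\mathbb R$, let $\hat w(Q)=\sum_Pw(P)\chi(P,Q)$. Fourier inversion gives

$$\sum_Q\hat w(Q)\,QPQ=d^2w(P)\,P. \tag{1}$$

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. We set $\tau(A)=\mathrm{Tr}(A)/d$. The letters $c,C,n_0$ denote positive absolute constants.

The Choi state of a channel $\mathcal E$, with the output as the first factor, is

$$J=J_{\mathcal E}=\frac1{d^2}\sum_PP\otimes\mathcal E^*(P)^T. \tag{2}$$

Its rank is the Kraus rank, and its input marginal is $I/d$. Our loss is $\delta(\rho,\sigma)=1-\|\sqrt\rho\sqrt\sigma\|_{\rm tr}$. Its square root is a metric, proportional to the Bures distance.

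A *shot* prepares an $n$-qubit state $\phi$, applies $\mathcal E$ once, and measures some $P\in\mathcal P$. The result is a sign with mean $\mathrm{Tr}[\mathcal E^*(P)\phi]$. A *protocol* may be randomized and adaptive. On every run it takes at most $t$ shots and uses at most $m$ distinct observables. It has a *fixed list* if these $m$ observables are chosen, possibly at random, before the first shot. It is *$(r,\epsilon)$-accurate* if, for each channel of Kraus rank at most $r$, it outputs a state $\hat J$ with $\delta(J,\hat J)\le\epsilon$ with probability at least $2/3$.

Section II gives the scheme with stabilizer inputs, and Section III proves the matching lower bounds. Section IV treats product inputs, and Section V concludes.

## II. Theory

We first choose the observables and define the estimator. We then bound the error in terms of the noise, and finally bound the noise.

### A. Choosing the Observables

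Given real weights $w$ on $\mathcal P$, define the sampling operator

$$\mathcal A(X)=\sum_Q\hat w(Q)\,(Q\otimes I)X(Q\otimes I).$$

By Eqs. (1) and (2), $\mathcal A(J)=\sum_Pw(P)\,P\otimes\mathcal E^*(P)^T$. So $\mathcal A(J)$ can be estimated using only the observables in the support of $w$. Trace preservation enters through the identity

$$\sum_Q(Q\otimes I)J(Q\otimes I)=d\,I\otimes\mathrm{Tr}_{\rm out}J=I. \tag{3}$$

Let $K\le d^2$ be a power of two, and let $V$ be a uniformly random subgroup of $\mathcal P$ of order $K$. Put $\ell=\lceil8\ln(2d^2/K)\rceil$. Choose $T_1,\dots,T_\ell\in\mathcal P$ such that

$$\beta(Q):=\frac1\ell\sum_i\chi(T_i,Q)\le\frac12\qquad\text{for all }Q\in V^\perp\setminus\{0\}.$$

By Hoeffding's inequality, a random choice fails with probability at most $(d^2/K)e^{-\ell/8}\le1/2$, so such a choice exists. Writing $u_S$ for the uniform distribution on $S$, we take

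$$w=\frac2\ell\sum_iu_{V+T_i}-u_V. \tag{4}$$

These weights are supported on at most $K(\ell+1)$ observables, and $\|w\|_1\le3$.

The transform $\hat w$ equals $2\beta-1$ on $V^\perp$ and vanishes elsewhere. Hence

$$\mathcal A=\mathrm{id}-\mathcal N,\qquad \mathcal N(X)=\sum_{Q\in V^\perp\setminus\{0\}}c_Q\,(Q\otimes I)X(Q\otimes I),\qquad 0\le c_Q\le3. \tag{5}$$

The purpose of the negative term in Eq. (4) is to make $\mathcal N$ a positive map. A given $Q\ne0$ lies in $V^\perp$ with probability at most $1/K$. So Eq. (3) gives, for each fixed channel,

$$\mathbb E\,\mathcal N(J)\preceq\frac3K\,I. \tag{6}$$

### B. Reconstructing the Process

Let $Y$ be a Hermitian estimate of $\mathcal A(J)$, and let $\zeta=\|Y-\mathcal A(J)\|$. Our estimator is the semidefinite program

$$\hat J=\arg\min\bigl\{\|\mathcal A(X)-Y\|:\ X\succeq0,\ \mathrm{Tr}_{\rm out}X=I/d\bigr\}. \tag{7}$$

Since $J$ is feasible,

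$$\|\mathcal A(\hat J)-\mathcal A(J)\|\le2\zeta. \tag{8}$$

### C. Error Bounds

To control the fidelity, it is enough to bound the estimate from below on the leading eigenspace of the true state. Here $X_+$ denotes the positive part of $X$.

**Lemma 1.** *Let $\rho,\sigma$ be states, and let $\Pi$ be a projector commuting with $\rho$. Then*

$$\delta(\rho,\sigma)\le\mathrm{Tr}\,[\Pi(\rho-\sigma)\Pi]_++\mathrm{Tr}\,[(I-\Pi)\rho].$$

**Proof:** Let $A=\Pi\rho\Pi$ and $B=\Pi\sigma\Pi$. Then

$$\|\sqrt\rho\sqrt\sigma\|_{\rm tr}\ge\|\Pi\sqrt\rho\sqrt\sigma\|_{\rm tr}=\|\sqrt A\sqrt B\|_{\rm tr}\ge\mathrm{Tr}\sqrt A\sqrt B .$$

The Powers–Størmer inequality [17], $\|\sqrt A-\sqrt B\|_F^2\le\|A-B\|_{\rm tr}$, shows that the last quantity is at least $\mathrm{Tr}A-\mathrm{Tr}(A-B)_+$. $\square$

For any channel, write $J=J_r+J_c$, where $J_r$ keeps the $r$ largest eigenvalues. Let $\Pi$ project onto the corresponding $r$ eigenvectors.

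**Theorem 2.** *(a) With the weights (4), every channel satisfies*

$$\delta(J,\hat J)\le\mathrm{Tr}[\Pi\,\mathcal N(J)]+2r\zeta+\mathrm{Tr}J_c .$$

*For each fixed channel, the first term has expectation at most $3r/K$. It is zero if $K=d^2$.*

*(b) Suppose instead that $w$ is a probability distribution with $|\hat w(Q)|\le\eta$ for all $Q\neq0$. Then every channel satisfies*

$$\tfrac12\|J-\hat J\|_{\rm tr}\le2r(\eta+\zeta)+\mathrm{Tr}J_c .$$

**Proof:** (a) Since $\mathcal N(\hat J)\succeq0$, Eqs. (5) and (8) give

$$\hat J\succeq\mathcal A(\hat J)\succeq\mathcal A(J)-2\zeta I=J-\mathcal N(J)-2\zeta I.$$

Thus $\Pi(J-\hat J)\Pi\preceq\Pi\mathcal N(J)\Pi+2\zeta\Pi$. The right side is positive, so its trace bounds the trace of the positive part of the left side. Now apply Lemma 1 and Eq. (6). If $K=d^2$, then $\mathcal N=0$.

(b) By Eq. (3), $\|\mathcal A(X)-X\|\le\eta$ for every Choi state $X$. Hence $\|J-\hat J\|\le2(\eta+\zeta)$. The matrix $J_r-\hat J$ lies below both $J_r$ and $J-\hat J$. So it has at most $r$ positive eigenvalues, each at most $2(\eta+\zeta)$. Finally,

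$$\tfrac12\|J-\hat J\|_{\rm tr}=\mathrm{Tr}(J-\hat J)_+\le\mathrm{Tr}(J_r-\hat J)_++\mathrm{Tr}J_c.\qquad\square$$

The inequality in (a) also holds with $J$ and $\hat J$ exchanged, by the same proof. Every term except $\zeta$ is then computable from the estimate, and our bound on $\zeta$ below holds for all channels. So the estimate can be certified without a rank assumption and without further measurements.

### D. Sample Complexity

As inputs we use the $d(d+1)$ states of a complete set of mutually unbiased stabilizer bases [18]. They satisfy $\sum_\phi\mathrm{Tr}(A\phi)\,\phi=A+\mathrm{Tr}(A)I$. Put $\tilde\phi=\phi-I/(d+1)$. It follows that, for Hermitian $A$,

$$A=\sum_\phi\mathrm{Tr}(A\phi)\,\tilde\phi,\qquad\sum_\phi\mathrm{Tr}(A\tilde\phi)^2=\|A\|_F^2-\frac{(\mathrm{Tr}A)^2}{d+1}. \tag{9}$$

Fix a parameter $N$. For each $P$ in the support of $w$ and each $\phi$, take $N_P=\lceil N|w(P)|\rceil$ shots, and let $\bar y_{P\phi}$ be their average. Set

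$$Y=\sum_{P,\phi}w(P)\,\bar y_{P\phi}\,P\otimes\tilde\phi^T.$$

Then $\mathbb EY=\mathcal A(J)$, and $t\le d(d+1)(3N+m)$.

**Theorem 3.** *Let $0<\epsilon<1$ and $\kappa=\min\{r/\epsilon,d^2\}$. There is a nonadaptive $(r,\epsilon)$-accurate protocol with $d+1$ stabilizer input bases and*

$$m=O\bigl(\kappa\log(2d^2/\kappa)\bigr),\qquad t=O(r^2d^3/\epsilon^2).$$

*There is also a deterministic list of $O((r/\epsilon)^2\log d)$ observables for which the same order of $t$ gives trace distance at most $\epsilon$, with probability at least $2/3$, for every channel of Kraus rank at most $r$.*

**Proof:** We first show that $\mathbb E\zeta\le C\sqrt{d/N}$ for every channel and every $w$ with $\|w\|_1\le3$.

For independent outcomes $y_i=\pm1$ and fixed matrices $B_i$, symmetrization and Jensen's inequality give

$$\mathbb E\Bigl\|\sum_i(y_i-\mathbb Ey_i)B_i\Bigr\|\le\sqrt{2\pi}\;\mathbb E\Bigl\|\sum_ig_iB_i\Bigr\|,$$

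where the $g_i$ are independent standard Gaussians. By Eq. (9), the covariance of $\sum_\phi g_\phi\tilde\phi^T$ is at most the identity on the real space of Hermitian matrices. Adding an independent centred Gaussian matrix raises the covariance to the identity, and cannot decrease the expected norm. Therefore

$$\mathbb E\zeta\le\sqrt{2\pi}\,\mathbb E\|Z\|,\qquad Z=\sum_Pa_P\,P\otimes G_P,\qquad a_P=\frac{|w(P)|}{\sqrt{N_P}}.$$

Here $\|a\|_2^2\le3/N$, and the $G_P$ are independent copies of a GUE matrix $G$ with $\mathbb E\,G_{ij}G_{kl}=\delta_{il}\delta_{jk}$.

We bound $Z$ by a moment comparison of the kind used in Ref. [19]. By Wick's formula, every mixed moment $\mathbb E\,\mathrm{Tr}(G_{P_1}\cdots G_{P_{2n}})$ is nonnegative. Also $|\mathrm{Tr}(P_1\cdots P_{2n})|\le d$. Hence

$$\mathbb E\,\mathrm{Tr}Z^{2n}\le d\;\mathbb E\,\mathrm{Tr}\Bigl(\sum_Pa_PG_P\Bigr)^{2n}\le d^2\|a\|_2^{2n}\,\mathbb E\|G\|^{2n}.$$

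We have $(d^2)^{1/2n}=2$. The standard bound $\mathbb E\|G\|\le C\sqrt d$ and Gaussian concentration give $(\mathbb E\|G\|^{2n})^{1/2n}\le C(\sqrt d+\sqrt n)$. This proves the bound on $\mathbb E\zeta$.

Now let $K$ be the least power of two that is at least $18r/\epsilon$, or $d^2$ if that is smaller. Take $N=Cr^2d/\epsilon^2$, with $C$ large enough that $2r\,\mathbb E\zeta\le\epsilon/6$. Theorem 2(a) gives $\mathbb E\,\delta(J,\hat J)\le\epsilon/3$, and Markov's inequality gives accuracy.

For the second claim, use Theorem 2(b) with $\eta=\epsilon/(12r)$. By Hoeffding's inequality, the empirical distribution of $\lceil2\eta^{-2}\ln(4d^2)\rceil$ random Paulis satisfies its hypothesis with probability at least $1/2$. Fix one that does.

In both cases $m=O(N)$, so $t=O(d^2N)$. $\square$

## III. Lower Bounds

We now show that neither cost in the first part of Theorem 3 can be reduced by more than a constant factor, in the ranges stated below. Arbitrary input states are allowed in this section.

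For the number of observables, the idea is to hide a Pauli error on a fraction of about $\epsilon$ of the input space, and to mask it with Pauli noise of rank about $r$. Only a fraction of about $\epsilon/r$ of the observables then see the error, and each of them reveals one bit about it.

**Theorem 4.** *Let $r\ge2$, $1/d\le\epsilon\le1/16$ and $r/\epsilon\le d^2/4$. Whatever the value of $t$, every $(r,\epsilon)$-accurate protocol has $m\ge r/(32\epsilon)$. If it has a fixed list, then*

$$m\ge\frac{r}{128\,\epsilon}\,\log_2\frac{4d^2\epsilon}{r}.$$

**Proof:** Choose integers $a,b$ with $\gamma:=2^{-a}\in(4\epsilon,8\epsilon]$ and $r/2\le2^b\le r-1$. Then $1\le a\le n$. Put $K=2^{a+b}$ and $M=d^2/K$, so that

$$K\ge\frac r{16\epsilon},\qquad M\ge\frac{4d^2\epsilon}r\ge16 .$$

Let $\Lambda$ project the first $a$ qubits onto $|0\cdots0\rangle$, and let $\Lambda^\perp=I-\Lambda$. Let $W_0$ be the group generated by the $\sigma^z$ operators on these qubits. Fix a subgroup $W\supseteq W_0$ of order $K$. For a Clifford unitary $U$ and a coset $Q+W$, define the channel

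$$\mathcal E_{U,Q}(\rho)=\Lambda^\perp\rho\Lambda^\perp+\frac1K\sum_{R\in Q+W}UR\Lambda\,\rho\,\Lambda RU^\dagger .$$

The operators $R\Lambda$ and $R'\Lambda$ are proportional if $R+R'\in W_0$. Otherwise they are orthogonal in the Hilbert–Schmidt inner product. Every $UR\Lambda$ is orthogonal to $\Lambda^\perp$. Hence the Kraus rank is $1+2^b\le r$.

For fixed $U$, the Choi states of different cosets share one component of weight $1-\gamma$, and are otherwise orthogonal. So the loss between them is $\gamma>4\epsilon$. Since $\sqrt\delta$ is a metric, any estimate is $\epsilon$-close to at most one of these $M$ channels.

Choose $U$ and the coset uniformly and independently. Let $P'$ be $U^\dagger PU$ up to sign. Then

$$\mathcal E_{U,Q}^*(P)=\Lambda^\perp P\Lambda^\perp+\mathbf 1[P'\in W^\perp]\;\chi(P',Q)\,\Lambda U^\dagger PU\Lambda .$$

Call $P\ne0$ a *hit* if $P'\in W^\perp$. Each fixed $P$ is a hit with probability at most $1/K$.

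Consider a fixed list with $q$ hits. Given the list and $U$, the law of the data depends on the coset only through $q$ signs. So the success probability is at most $2^q/M$. Suppose that $m\le\frac K8\log_2M$. By Markov's inequality, $q\le\frac12\log_2M$ with probability at least $3/4$. The overall success probability is then at most $1/4+M^{-1/2}\le1/2$, a contradiction.

For a general protocol, couple its run to a run on the channel $\rho\mapsto\Lambda^\perp\rho\Lambda^\perp+\mathrm{Tr}(\Lambda\rho)I/d$. The two runs agree until the first hit. The second run is independent of $(U,Q)$, so it contains a hit with probability at most $m/K$. Its output is correct for $\mathcal E_{U,Q}$ with probability at most $1/M$. Therefore $2/3\le m/K+1/M$, which gives $m\ge K/2$. $\square$

Taking $\epsilon=1/d$ shows that some approximation error is essential to the exponential saving. Exact recovery from a fixed list needs $\Omega(d\log d)$ observables already at Kraus rank two.

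For the number of samples we need the following facts about a Haar-random $U\in\mathsf U(D)$, with the Frobenius metric [20, Theorem 15 and Corollary 17]. For locally Lipschitz $f$,

$$\mathrm{Ent}(f^2):=\mathbb E[f^2\ln f^2]-\mathbb E[f^2]\ln\mathbb E[f^2]\le\frac{12}D\,\mathbb E|\nabla f|^2 . \tag{10}$$

For $L$-Lipschitz $f$ and $u>0$,

$$\Pr[f\ge\mathbb Ef+u]\le e^{-Du^2/(12L^2)}. \tag{11}$$

Eq. (11) also holds for functions of several independent unitaries, with the $\ell_2$-sum of the metrics.

We also use Fano's inequality in the following form. Put a prior on the channels. Suppose that each fixed estimate is $\epsilon$-close to the truth with prior probability at most $p$. If a protocol succeeds with probability at least $2/3$, then the mutual information between the channel and the transcript satisfies

$$\mathsf I\ge\tfrac23\ln(1/p)-\ln2. \tag{12}$$

This follows by applying data processing to the indicator of success.

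**Theorem 5.** *Let $n\ge n_0$, $4\le r\le d^2/4$ and $\epsilon\le1/32$. Whatever the value of $m$, every $(r,\epsilon)$-accurate protocol has $t\ge c\,r^2d^3/\epsilon^2$.*

**Proof:** We first find a channel that keeps every outcome noisy. Let $\mathcal E_0$ be the uniform mixture of three independent Haar unitaries $U_i$, and let $P\neq0$. Independent Haar conjugates of $P$ are strongly asymptotically free [21]. This means that norms of polynomials in them converge almost surely to the corresponding free norms. A sum of three free traceless reflections has norm $2\sqrt2$. So $\mathbb E\|\mathcal E_0^*(P)\|\to2\sqrt2/3<0.95$, and this expectation does not depend on $P$. The norm is a $2$-Lipschitz function of $(U_1,U_2,U_3)$. By Eq. (11) and a union bound, for large $n$ we can fix $\mathcal E_0$ with

$$\|\mathcal E_0^*(P)\|\le0.95\qquad\text{for all }P\ne0.$$

Let $\gamma=16\epsilon\le1/2$ and $D=(r-3)d$. For Haar-random $U\in\mathsf U(D)$, set

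$$\mathcal F_U(\rho)=\mathrm{Tr}_{\rm env}\bigl[U(\rho\otimes|0\rangle\langle0|)U^\dagger\bigr],\qquad\mathcal E_U=(1-\gamma)\mathcal E_0+\gamma\mathcal F_U .$$

The channel $\mathcal E_U$ has Kraus rank at most $r$.

*Information needed.* Suppose that a fixed estimate is $\epsilon$-close to some $\mathcal E_{U'}$. Let $\Lambda$ be the support projector of the Choi state of $\mathcal E_{U'}$. If the estimate is also $\epsilon$-close to $\mathcal E_U$, then the loss between the two channels is at most $4\epsilon$. By monotonicity of the fidelity,

$$1-8\epsilon\le\mathrm{Tr}(\Lambda J_{\mathcal E_U})\le1-\gamma+\gamma f(U)^2,\qquad f(U):=\sqrt{\mathrm{Tr}(\Lambda J_{\mathcal F_U})}.$$

So $f(U)\ge1/\sqrt2$. On the other hand, $\mathbb EJ_{\mathcal F_U}=I/d^2$ gives $\mathbb Ef\le\sqrt r/d\le1/2$. The function $f$ is the norm of a projection of the purified Choi vector, so it is $d^{-1/2}$-Lipschitz. Eq. (11) gives $p\le e^{-Dd/300}$. By Eq. (12), $\mathsf I\ge cDd$.

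*Information gained.* Fix the internal randomness of the protocol, and discard the shots with $P=0$. Given the past, the mean $x(U)$ of the next outcome satisfies $|x|\le0.975$ and $|\nabla x|\le2\gamma\|\phi\|_F\le2\gamma$. Let $p_y(U)$ be the probability of the transcript $y$. Applying Eq. (10) to $\sqrt{p_y}$ gives

$$\mathsf I=\sum_y\mathrm{Ent}(p_y)\le\frac3D\,\mathbb E\sum_yp_y\,|\nabla\ln p_y|^2 .$$

For fixed $U$, the score $\nabla\ln p_y$ is a sum of martingale differences, one for each shot. Each has conditional second moment $|\nabla x|^2/(1-x^2)\le C\gamma^2$. Thus $\mathsf I\le C\gamma^2t/D$, and this bound survives averaging over the internal randomness.

The two bounds give $t\ge cD^2d/\gamma^2$. Since $D\ge rd/4$, the claim follows. $\square$

## IV. Product Inputs

We now return to the inputs of Ref. [1]. In this section, a *product input* is a tensor product of eigenstates of $\sigma^x$, $\sigma^y$ and $\sigma^z$.

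A random product input has nonzero expectation on $Q$ with probability $3^{-|Q|}$. So the coefficients

$$c_{PQ}(\mathcal E)=\tau\bigl(\mathcal E^*(P)\,Q\bigr)$$

are cheap to estimate only when $|Q|$ is small. About $d^2$ coefficients are needed in total. With fewer observables $P$, one must therefore go to higher weights $|Q|$. The next theorem shows that this count gives the correct exponents.

Let $H(\alpha)=h(\alpha)+\alpha\log_23$. This function is strictly increasing on $[1/2,3/4]$, and $H(3/4)=2$.

**Theorem 6.** *Fix $\alpha\in[1/2,3/4]$. Let $n\to\infty$, with $r\ge1$, $\epsilon\le1/16$ and $r/\epsilon=d^{o(1)}$.*

*(a) There is a nonadaptive $(r,\epsilon)$-accurate protocol with product inputs and*

$$m\le d^{\,2-H(\alpha)+o(1)},\qquad t\le d^{\,4-h(\alpha)+o(1)}.$$

*(b) Every $(r,\epsilon)$-accurate protocol with product inputs and $m\le d^{\,2-H(\alpha)+o(1)}$ has $t\ge d^{\,4-h(\alpha)-o(1)}$. With no restriction on $m$, it has $t\ge cd^3/n$ for large $n$. These bounds allow both the inputs and the observables to be chosen adaptively.*

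### A. The Upper Bound

The proof uses two lemmas. The first replaces the uniform distribution on input Paulis by signed weights that are supported near weight $\alpha n$.

**Lemma 7.** *Let $k=o(n)$. There is an $s=o(n)$, and a real function $v$ supported on $B=\{Q:\ \bigl||Q|-\alpha n\bigr|\le s\}$, such that*

$$\bigl|\hat v(R)-\mathbf 1[R=0]\bigr|\le2^{-k}\ \text{ for all }R,\qquad\|v\|_2^2\le d^{-H(\alpha)+o(1)},\qquad|B|\le d^{H(\alpha)+o(1)}.$$

**Proof:** On one qubit, let $\pi$ give mass $1-\alpha$ to the identity and $\alpha/3$ to each other Pauli. Let $\nu$ be the uniform distribution minus $\pi$. Then $|\nu|\le\pi$ pointwise. Put $z=1-4\alpha/3\in[0,1/3]$. The transforms $(\hat\pi,\hat\nu)$ equal $(1,0)$ at the identity and $(z,-z)$ elsewhere.

Expand $(\pi+\nu)^{\otimes n}$ and keep the terms with at most $k$ factors $\nu$:

$$v_0=\sum_{S\subseteq[n],\ |S|\le k}\nu^{\otimes S}\otimes\pi^{\otimes S^c}.$$

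Then $\hat v_0(0)=1$. For $|R|=j\ge1$,

$$\hat v_0(R)=z^j\sum_{i\le k}(-1)^i\binom ji=(-1)^kz^j\binom{j-1}k .$$

Since $\sum_{j\ge1}z^j\binom{j-1}k=\bigl(z/(1-z)\bigr)^{k+1}$, we get $|\hat v_0(R)|\le2^{-k-1}$.

We have $|v_0|\le\Gamma\pi^{\otimes n}$, where $\Gamma=\sum_{i\le k}\binom ni=d^{o(1)}$. Choose $s$ by $s^2=\frac n2\ln(2^{k+2}\Gamma)$, and let $v$ be the restriction of $v_0$ to $B$. Hoeffding's inequality gives $\|v-v_0\|_1\le2\Gamma e^{-2s^2/n}=2^{-k-1}$. This proves the first claim. The other two follow because $\pi^{\otimes n}$ is within a factor $3^s$ of $d^{-H(\alpha)}$ on $B$. $\square$

The second lemma subsamples the output observables. Its bound is uniform over all channels, and it involves only a mean square of the test matrices. This again uses trace preservation. Here $\mathbb E_P$ is the average over uniform $P\in\mathcal P$.

**Lemma 8.** *Let $(X_P)_{P\in\mathcal P}$ be Hermitian $d\times d$ matrices with $\mathbb E_P\,\tau(X_P^2)\le\sigma^2$. Let $P_1,\dots,P_m$ be independent and uniform. Then, with the supremum taken over all channels,*

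$$\mathbb E\sup_{\mathcal F}\Bigl|\frac1m\sum_j\tau\bigl(X_{P_j}\mathcal F^*(P_j)\bigr)-\mathbb E_P\,\tau\bigl(X_P\mathcal F^*(P)\bigr)\Bigr|\le4\sigma\sqrt{\frac{2\ln(2d^2)}m}.$$

**Proof:** Put $A_j=X_{P_j}^T$. By Eq. (2) and symmetrization, the left side is at most

$$\frac2m\,\mathbb E\sup_{\mathcal F}\Bigl|\sum_j\varepsilon_j\mathrm{Tr}\bigl[(P_j\otimes A_j)J_{\mathcal F}\bigr]\Bigr|, \tag{13}$$

where the $\varepsilon_j$ are independent uniform signs. Condition on the $P_j$. Let $S=\sum_jA_j^2$ and $b=\sqrt{\tau(S)}$. We may assume that $b>0$. Define

$$W=bI+S/b,\qquad Z=\sum_j\varepsilon_j\,P_j\otimes W^{-1/2}A_jW^{-1/2}.$$

Since $W^{-1}\preceq I/b$, we have $\sum_jA_jW^{-1}A_j\preceq S/b\preceq W$. Hence $\mathbb E_\varepsilon Z^2\preceq I$. A Hermitian Rademacher series in dimension $D$ with this property has expected norm at most $\sqrt{2\ln(2D)}$ [22, Theorem 4.1.1]. So $\mathbb E_\varepsilon\|Z\|\le\sqrt{2\ln(2d^2)}$.

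The sum in Eq. (13) is the trace of $Z$ against the positive matrix $(I\otimes W^{1/2})J_{\mathcal F}(I\otimes W^{1/2})$. For every channel, this matrix has trace $\tau(W)=2b$. So the supremum is at most $2b\|Z\|$. Finally, $\mathbb Eb\le\sigma\sqrt m$. $\square$

**Proof of Theorem 6(a):** Set $\theta=\epsilon/(6r)$ and $\xi=\epsilon/(18r^{5/2})$. Let $k$ be the least integer with $2^{1-k}r/\theta\le\xi$. Then $k=o(n)$. Take $s$, $B$ and $v$ from Lemma 7, and put

$$\sigma^2=d^2(r/\theta)^2\|v\|_2^2\le d^{\,2-H(\alpha)+o(1)}.$$

*The protocol.* Draw $P_1,\dots,P_m$ independently and uniformly. For each $j$, take $N$ shots with independent uniform product inputs $\phi$. For $Q\in B$, let $\tilde c_{jQ}$ be the average of $3^{|Q|}\,y\,\mathrm{Tr}(Q\phi)$ over these shots, where $y$ is the outcome. Since

$$\mathbb E_\phi\bigl[\mathrm{Tr}(Q\phi)\,\mathrm{Tr}(Q'\phi)\bigr]=3^{-|Q|}\,\mathbf 1[Q=Q'],$$

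this estimates $c_{P_jQ}(\mathcal E)$ without bias, and with variance at most $3^{|Q|}/N$.

Output the Choi state $\hat J$ of a channel $\hat{\mathcal E}$ that minimizes $\sum_j\sum_{Q\in B}\bigl(c_{P_jQ}(\hat{\mathcal E})-\tilde c_{jQ}\bigr)^2$. This is a convex program with no rank constraint. Let $\Delta=\mathcal E-\hat{\mathcal E}$. Since $\mathcal E$ is feasible,

$$\mathbb E\,\frac1m\sum_j\sum_{Q\in B}c_{P_jQ}(\Delta)^2\le\frac{4\,|B|\,3^{\alpha n+s}}N. \tag{14}$$

*The test matrices.* Let $\Pi$ project onto the eigenvectors of $J$ with eigenvalue at least $\theta$. Then $\mathrm{Tr}[(I-\Pi)J]\le\epsilon/6$. Fix a Hermitian $M=\Pi M\Pi$ with $\|M\|_F=1$. It satisfies $\pm M\preceq J/\theta$. Expand it as

$$M=\frac1{d^2}\sum_QM_Q\otimes Q,\qquad M_Q=d\,\mathrm{Tr}_{\rm in}[M(I\otimes Q)].$$

Writing $Q$ as the difference of its two spectral projectors gives $\pm M_Q\preceq\mathcal E(I)/\theta$. Moreover $\mathcal E(I)\preceq rI$, since each Kraus operator has norm at most one. So $\|M_Q\|\le r/\theta$.

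Using Eq. (1) on the input factor, define

$$X=\sum_R\hat v(R)\,(I\otimes R)M(I\otimes R)=\sum_{Q\in B}v(Q)\,M_Q\otimes Q .$$

The second form shows that $\|X\|_F\le\sigma$. The first form and Lemma 7 give

$$\pm(X-M)\preceq\frac{2^{-k}}\theta\sum_R(I\otimes R)J(I\otimes R)=\frac{2^{-k}}\theta\,\mathcal E(I)\otimes I\preceq\frac\xi2\,I. \tag{15}$$

Now expand $X$ in the output factor, as $X=d^{-2}\sum_PP\otimes X_P^T$. Each $X_P$ is Hermitian and lies in the span of $B$. For every channel $\mathcal F$,

$$\mathrm{Tr}(XJ_{\mathcal F})=\mathbb E_P\,\tau\bigl(X_P\mathcal F^*(P)\bigr),\qquad\mathbb E_P\,\tau(X_P^2)=\|X\|_F^2\le\sigma^2 .$$

The matrices $X_P$ do not depend on the data.

*The error.* We bound $\mathrm{Tr}[M(J-\hat J)]$ in three steps. First, replace $M$ by $X$, using Eq. (15). Second, apply Lemma 8 to both $\mathcal E$ and $\hat{\mathcal E}$. This replaces $\mathrm{Tr}[X(J-\hat J)]$ by $\frac1m\sum_j\tau\bigl(X_{P_j}\Delta^*(P_j)\bigr)$. Third, note that this sum involves only the coefficients with $Q\in B$, and bound it by Cauchy–Schwarz and Eq. (14). The result is

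$$\mathbb E\,\bigl|\mathrm{Tr}[M(J-\hat J)]\bigr|\le\xi+8\sigma\sqrt{\frac{2\ln(2d^2)}m}+2\sigma\sqrt{\frac{|B|\,3^{\alpha n+s}}N}.$$

Each of the last two terms is at most $\xi$ for suitable

$$m\le d^{\,2-H(\alpha)+o(1)},\qquad N\le d^{\,2+\alpha\log_23+o(1)}.$$

These choices do not depend on $\mathcal E$, and they give $t=mN\le d^{\,4-h(\alpha)+o(1)}$.

Finally, let $M$ run over an orthonormal basis of the Hermitian matrices supported on $\Pi$. This basis has at most $r^2$ elements, so

$$\mathbb E\|\Pi(J-\hat J)\Pi\|_{\rm tr}\le\sqrt r\cdot r^2\cdot3\xi=\epsilon/6.$$

Lemma 1 gives $\mathbb E\,\delta(J,\hat J)\le\epsilon/3$, and Markov's inequality completes the proof. $\square$

### B. The Lower Bound

The lower bound already holds for unitary channels. We give the protocol all the low-weight coefficients of each observable it uses, at no cost in samples. We then show that its shots add little further information.

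**Lemma 9.** *Let $n\ge n_0$ and $0\le k\le n$. Put $L_k=\sum_{j<k}\binom nj3^j$ and $S_k=\sum_{j\ge k}\binom nj$. Every $(1,\frac1{16})$-accurate protocol with product inputs satisfies*

$$mL_k+\frac{t\,S_k}{d^2}\ge\frac{c\,d^2}n .$$

**Proof:** A product input $\phi$ has expectation $\pm1$ on exactly $\binom nj$ Paulis of weight $j$, and expectation zero on the others. So its component $\phi_{\ge k}$ on weights at least $k$ satisfies $\|\phi_{\ge k}\|_F^2=S_k/d$.

For $P\ne0$ and Hermitian $A$, the function $U\mapsto\mathrm{Tr}(U^\dagger PUA)$ on $\mathsf U(d)$ has Haar mean zero and is $2\|A\|_F$-Lipschitz. Apply Eq. (11), with a union bound over the at most $4^n6^n$ pairs $(P,\phi)$. This gives a set $\mathcal G\subset\mathsf U(d)$ of measure at least $1/2$ on which, for all these pairs,

$$\mathrm{Tr}(U^\dagger PU\phi)^2\le\frac{Cn}d,\qquad\mathrm{Tr}(U^\dagger PU\phi_{\ge k})^2\le\frac{CnS_k}{d^2}. \tag{16}$$

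Our prior is the Haar measure conditioned on $\mathcal G$.

*Information needed.* The root fidelity between a fixed estimate and the Choi state of $U$ is a $d^{-1/2}$-Lipschitz function of $U$. Its Haar mean is at most $1/d$. By Eq. (11), it is at least $15/16$ with prior probability at most $2e^{-d^2/48}$. Eq. (12) gives $\mathsf I\ge cd^2$.

*Information gained.* Whenever the protocol selects an observable $P$ for the first time, add a message to the transcript before the shot. The message lists the coefficients $c_{PQ}$ with $|Q|<k$, rounded to multiples of $d^{-3}$. Adding these messages can only increase $\mathsf I$. At most $m$ messages are sent, and each has conditional entropy at most $L_k\ln(2d^3+1)$.

Now consider a shot $(P,\phi)$ with $P\ne0$ and mean $x=\mathrm{Tr}(U^\dagger PU\phi)$. Let $\tilde x$ be $\sum_{|Q|<k}c_{PQ}\mathrm{Tr}(Q\phi)$, computed with the rounded coefficients. This number is determined by the earlier transcript. The sum has at most $d$ nonzero terms, so the rounding error is at most $d^{-2}$. Since $1\le S_k\le d$, Eq. (16) gives, for large $n$,

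$$(x-\tilde x)^2\le\frac{CnS_k}{d^2},\qquad|\tilde x|\le\frac12 .$$

The conditional information in the outcome is at most its expected relative entropy with respect to a sign of mean $\tilde x$. That relative entropy is at most the $\chi^2$-divergence, which equals $(x-\tilde x)^2/(1-\tilde x^2)$. Shots with $P=0$ carry no information. By the chain rule,

$$\mathsf I\le mL_k\ln(2d^3+1)+\frac{CntS_k}{d^2}.$$

Comparing the two bounds on $\mathsf I$ proves the lemma. $\square$

**Proof of Theorem 6(b):** The protocol is in particular $(1,\frac1{16})$-accurate. Taking $k=0$ in Lemma 9 gives $t\ge cd^3/n$. This also settles the case $\alpha=1/2$.

For $\alpha>1/2$, fix $\alpha'\in[1/2,\alpha)$ and let $k=\lceil\alpha'n\rceil$. The standard entropy bounds give $L_k\le d^{H(\alpha')}$ and $S_k\le d^{h(\alpha')}$. Since $H(\alpha')<H(\alpha)$, we have $mL_k=o(d^2/n)$. Lemma 9 then gives $t\ge d^{\,4-h(\alpha')-o(1)}$. Now let $\alpha'$ increase to $\alpha$. $\square$

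## V. Conclusion

We have determined how far the process tomography scheme of Ref. [1] can be improved while recording one Pauli outcome per use. With stabilizer inputs, $O((r/\epsilon)\log d)$ observables and $O(r^2d^3/\epsilon^2)$ samples suffice together. Theorems 4 and 5 match these bounds in the ranges stated there. With products of Pauli eigenstates, and for $r/\epsilon=d^{o(1)}$, the two costs cannot be minimized together, and Theorem 6 gives the exponents of their trade-off.

Several questions remain. Our optimal count of observables is for the Choi fidelity and a randomized list. For the trace distance, or for one list that serves all channels, our upper bound is quadratic in $r/\epsilon$, while the lower bound is linear. We also do not know whether an adaptive choice of observables can save the logarithmic factor in Theorem 4. Finally, it would be interesting to find the trade-off for product inputs when the Kraus rank is exponentially large, or when the error is measured in the diamond norm.

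## References

[1] S. T. Flammia, D. Gross, Y.-K. Liu, and J. Eisert, *Quantum tomography via compressed sensing: error bounds, sample complexity, and efficient estimators*, New J. Phys. 14, 095022 (2012), arXiv:1205.2300.

[2] D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker, and J. Eisert, *Quantum state tomography via compressed sensing*, Phys. Rev. Lett. 105, 150401 (2010).

[3] G. Gutoski and N. Johnston, *Process tomography for unitary quantum channels*, arXiv:1309.0840.

[4] M. Kliesch, R. Kueng, J. Eisert, and D. Gross, *Guaranteed recovery of quantum processes from few measurements*, arXiv:1701.03135.

[5] T. Surawy-Stepney, J. Kahn, R. Kueng, and M. Guţă, *Projected least-squares quantum process tomography*, arXiv:2107.01060.

[6] K. Chen and A. Oufkir, *Near-optimal incoherent tomography of low-rank quantum channels*, arXiv:2609.23752.

[7] K. Chen, F. Girardi, A. Oufkir, N. Yu, and Z. Zhang, *Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition*, arXiv:2604.17369.

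[8] A. Lowe and A. Nayak, *Lower bounds for learning quantum states with single-copy measurements*, arXiv:2207.14438.

[9] R. Harper, W. Yu, and S. T. Flammia, *Fast estimation of sparse quantum noise*, PRX Quantum 2, 010322 (2021).

[10] G. Cormode and S. Muthukrishnan, *An improved data stream summary: the count-min sketch and its applications*, J. Algorithms 55, 58 (2005).

[11] J. Naor and M. Naor, *Small-bias probability spaces: efficient constructions and applications*, SIAM J. Comput. 22, 838 (1993).

[12] A. Ambainis and A. Smith, *Small pseudo-random families of matrices: derandomizing approximate quantum encryption*, Proc. RANDOM (2004).

[13] A. Kalev, R. L. Kosut, and I. H. Deutsch, *Quantum tomography protocols with positivity are compressed sensing protocols*, npj Quantum Inf. 1, 15018 (2015).

[14] S. T. Flammia and R. O'Donnell, *Pauli error estimation via population recovery*, Quantum 5, 549 (2021).

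[15] J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, *Pauli measurements are not optimal for single-copy tomography*, Proc. STOC (2025).

[16] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, *A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors*, Proc. ISIT (2019).

[17] R. T. Powers and E. Størmer, *Free states of the canonical anticommutation relations*, Commun. Math. Phys. 16, 1 (1970).

[18] S. Bandyopadhyay, P. O. Boykin, V. Roychowdhury, and F. Vatan, *A new proof for the existence of mutually unbiased bases*, Algorithmica 34, 512 (2002).

[19] U. Haagerup and S. Thorbjørnsen, *Random matrices and K-theory for exact C\*-algebras*, Doc. Math. 4, 341 (1999).

[20] E. S. Meckes and M. W. Meckes, *Spectral measures of powers of random matrices*, arXiv:1210.2681.

[21] B. Collins and C. Male, *The strong asymptotic freeness of Haar and deterministic matrices*, Ann. Sci. Éc. Norm. Supér. 47, 147 (2014).

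[22] J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn. 8, 1 (2015).
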